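# Ranking a Data-driven Partition: Order Information that Beats the Root-N Rate in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partition-based distributionally robust optimization, an expert orders the probabilities of some regions of the support set, and this order enters the ambiguity set as a cone constraint. We ask how much the order is worth when the decision maker may draw the regions after seeing the sample. For regions fixed in advance, the worst-case error in an expected cost remains of order $N^{-1/2}$. For $k\le N$ convex regions chosen from the data, we prove that the minimax error for Lipschitz costs on $[0,1]^d$ is, up to absolute constants,
$$\sqrt{\frac{\log\log 8k}{kN}+\frac{\log N}{N^2}}\quad\text{if } d=1,\qquad\qquad N^{-1/2}k^{-1/d}\quad\text{if } d\ge3 .$$
For $d=2$ we determine it up to logarithmic factors. In dimension one, a single ranking thus nearly squares the sample size and yields a valid ambiguity set of Wasserstein diameter $O(\sqrt{\log N}/N)$. For $d\ge3$, the order of the probabilities gives the same rate as their exact values. The rates are attained by a median tree with weights that depend only on the ranks.

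## 1 Introduction

*Distributionally robust optimization* (DRO) replaces the unknown law of a stochastic program with a set of plausible laws, the *ambiguity set*, and minimizes the worst expected cost over that set. The price of this protection grows with the size of the set. A Wasserstein ball around the empirical distribution of $N$ observations needs a radius of order $N^{-1/2}$ in dimension one and $N^{-1/d}$ in dimension $d\ge3$ [10, 17]. Several kinds of additional information have been used to improve on the empirical distribution:

1. *Structural information:* Smoothness [18] and conditional independence [3] reduce the Wasserstein error, although not below $N^{-1/2}$.
2. *Numerical information on regions:* If the exact probabilities of many small regions are available, the expectation of a Lipschitz function can be estimated with error $N^{-1/2-1/d}$, by stratification [14] or by control neighbors [15]. This is the optimal rate of randomized quadrature [1].
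3. *Ordinal information:* Esteban-Pérez and Morales [9] partition the support set, limit the transport cost within the regions, and require the probabilities of the regions to respect an order supplied by an expert. Related ambiguity sets use local transport constraints [19] or isotonic density ratios [13].

The budgets in the performance guarantees of [9] do not depend on the order, and the regions are settled before the sample is used. Yet the regions could be submitted to the expert after the data have been seen. Which regions should then be submitted, and how much can their ranking reveal?

Our answer rests on the following observation. If all regions contain equally many observations, their true probabilities differ only through sampling error, so the expert is ranking the errors themselves. For a suitable partition these errors have a known exchangeable law, and they are nearly determined by their ranks. This leads to three contributions:

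1. We construct a partition into boxes and a nominal distribution that attain the rates in the abstract. The true distribution need only have atomless marginals.
2. We derive finite sample guarantees at these rates. In dimension one they hold for an ambiguity set of the form proposed in [9], with a different center and norm.
3. We prove matching lower bounds for $d\neq2$. For $d\ge3$ they hold even if the expert reveals exact probabilities. For $d=1$ they show that both logarithmic terms are unavoidable, however many intervals are ranked.

Several ingredients are classical. The regions are statistically equivalent blocks in the sense of Tukey [20] and Fraser [11]. The weights extend the rank-order centroid weights of decision analysis [2]. The iterated logarithm in the upper bound has the same origin as that for Gaussian samples in [5, 7]. Our reduction to order-based procedures is in the spirit of [21] and uses a construction from [12]. Ranked set sampling [16] also combines data with rankings, but it ranks observations rather than probabilities. To our knowledge, rates faster than $N^{-1/2}$ have not previously been obtained from an ordering of probabilities.

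Section 2 presents the model, Section 3 the upper bounds, and Section 4 the lower bounds. Section 5 treats the examples of [9], and Section 6 concludes.

**Notation.** The support set is $\Xi=[0,1]^d$ with the maximum norm. We write $\mathcal M$ for the distributions on $\Xi$ with atomless marginals, $\mathcal L$ for the 1-Lipschitz functions, and $Qf$ for $\mathbb E_Q[f]$. The Wasserstein metric is $\mathcal W(P,Q)=\sup_{f\in\mathcal L}|Pf-Qf|$. The $\ell_q$ norm of a vector is $\|\cdot\|_q$, while $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$. Gamma variables have unit scale. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $ca\le b\le Ca$. Throughout, $N\ge3$, $k\ge2$ and
$$r_1=\sqrt{\frac{\log\log 8k}{kN}+\frac{\log N}{N^2}},\qquad r_2=\frac{(\log k)^{5/2}}{\sqrt{kN}},\qquad r_d=N^{-1/2}k^{-1/d}\quad(d\ge3).$$

## 2 Distributionally robust optimization with a data-driven partition

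### 2.1 Formulation of the problem

A *procedure* observes $N$ independent draws from an unknown $Q^*\in\mathcal M$ and may use an independent random seed. It then partitions $\Xi$ into at most $k$ convex regions $\Xi_i$. The expert reports the ranking of the probabilities $p_i^*=Q^*(\Xi_i)$, that is, the signs of all differences $p_i^*-p_j^*$. Finally, the procedure returns an estimate $\widehat J(f)$ of $Q^*f$ for every $f\in\mathcal L$. One partition must serve all cost functions, as it does in an ambiguity set. We study
$$\mathcal R_d(N,k)=\inf_{\text{procedures}}\ \sup_{Q^*\in\mathcal M,\ f\in\mathcal L}\ \|\widehat J(f)-Q^*f\|_{L^2}.$$

Two of our lower bounds use only the cost $f_0(\boldsymbol\xi)=\min\{1/3,(2/3-\xi_1)^+\}$.

**Proposition 1 (Partitions fixed in advance).** *For any deterministic finite Borel partition, every estimator based on the sample and the ranking satisfies $\sup_{Q^*\in\mathcal M}\|\widehat J(f_0)-Q^*f_0\|_{L^2}\ge cN^{-1/2}$.*

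*Proof.* Take sets $A\subseteq\{\xi_1\le1/3\}$ and $A'\subseteq\{\xi_1\ge2/3\}$ of positive volume, each inside a single region. Mix their uniform laws with weights $\theta$ and $1-\theta$, where $\theta\in[0.6,0.9]$. The ranking does not depend on $\theta$, and $Q^*f_0=\theta/3$. What remains is the estimation of a Bernoulli parameter from $N$ trials. ∎

### 2.2 Construction of the partition

Until the end of Section 3 we assume that $k=2^L$ and $n:=N+1=km$, with an integer $m\ge2$. In general, one rounds $\min\{k,(N+1)/2\}$ down to a power of two and discards the surplus observations. This changes the bounds only by constant factors, provided that $k\le N$ when $d\ge2$.

We grow a binary tree of boxes from the root $\Xi$, where all observations are *active*. A box of level $\ell<L$ holds $m2^{L-\ell}-1$ active observations. We cut it perpendicularly to its longest side, breaking ties by coordinate index, through the median active observation. That observation then becomes inactive.

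Let $\mathcal B_\ell$ be the set of boxes of level $\ell$. The regions $\Xi_1,\dots,\Xi_k$ are the leaves, from left to right. Let $\widehat Q_i$ be the empirical distribution of the $m-1$ active observations in $\Xi_i$, and let $Q_i^*=Q^*(\cdot\mid\Xi_i)$.

**Lemma 1 (Statistically equivalent blocks [11, 20]).** *The vector $\mathbf p^*$ has the Dirichlet$(m,\dots,m)$ distribution. Given the tree, the active observations in the regions are independent samples from the laws $Q_i^*$.*

*Proof.* Suppose that, given the cuts made so far, each current box $B$ holds $2a-1$ independent draws from $Q^*(\cdot\mid B)$, independently across boxes. The direction of the next cut is a function of $B$, and the corresponding marginal is atomless. Hence the fraction of $Q^*(B)$ below the cut is a median of $2a-1$ uniform variables, with law Beta$(a,a)$. Given the cut, each side holds $a-1$ independent draws from its conditional law.

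By induction, all these fractions are independent. The fractions obtained by assigning independent Gamma$(m)$ masses to the leaves have the same joint law. ∎

Some boxes may remain long, but the longest-side rule limits their number for every sample.

**Lemma 2 (Diameters).** *For $0\le\ell\le L$,*
$$\Big(\sum_{B\in\mathcal B_\ell}(\operatorname{diam}B)^{5/2}\Big)^{2/5}\le16\cdot2^{\ell(2/5-1/d)}\quad(d\ge3),\qquad \sum_{B\in\mathcal B_\ell}(\operatorname{diam}B)^2\le e(L+1)^2\quad(d=2).$$

*Proof.* Fix the tree and follow a uniformly random branch for $\ell$ steps, ending in a box of diameter $D$. At step $j$ the side being cut shrinks by a factor $U_j$. Given the past, $U_j$ takes two values $u$ and $1-u$ with equal probability.

Fix $\tau\in(0,1/2]$. Just before its last cut, a side was the longest, so its length was at least $D$. Thus the product of $\max\{U_j,\tau\}$ over the cuts in any one coordinate is at least $\tau D$. This is also true of a coordinate that is never cut. Therefore
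$$(\tau D)^d\le\prod_{j\le\ell}\max\{U_j,\tau\}.$$
For $0<\gamma\le1$, the conditional mean of $\max\{U_j,\tau\}^\gamma$ is at most $2^{-\gamma}$ if $u\in[\tau,1-\tau]$, by concavity. Otherwise it is at most $(1+\tau^\gamma)/2$.

For $d\ge3$, take $\gamma=5/(2d)$ and $\tau=1/16$. Then $y=2^{-\gamma}\in[0.56,1]$, and $1+y^4\le2y$ on this interval. Hence $\mathbb E(D/16)^{5/2}\le2^{-\gamma\ell}$. For $d=2$, take $\gamma=1$ and $\tau=1/(L+1)$ to get $\mathbb E(\tau D)^2\le e2^{-\ell}$. Multiplying by $2^\ell$ gives both claims. ∎

### 2.3 Order cone and ambiguity set

Let $p^*_{(1)}>\dots>p^*_{(k)}$ be the sorted probabilities, and let $\pi(i)$ be the rank of region $i$. By Lemma 1, the *scores* $s_j=\mathbb E\,p^*_{(j)}$ depend only on $k$ and $m$. We define
$$\widehat p_i=s_{\pi(i)},\qquad \widehat Q=\sum_i\widehat p_i\widehat Q_i .$$
For $\mathbf u\in\mathbb R^k$, let $u(B)$ be the sum of the $u_i$ over the leaves in $B$. With $B^\uparrow$ denoting the parent of $B$, consider the polyhedral norm
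$$\|\mathbf u\|_\circ=\max_{j\le k}\Big|\sum_{i\le j}u_i\Big|\quad(d=1),\qquad \|\mathbf u\|_\circ=\sum_{\ell=1}^L\sum_{B\in\mathcal B_\ell}\operatorname{diam}(B^\uparrow)\,|u(B)|\quad(d\ge2).$$
Let $\Theta_\pi$ be the set of probability vectors in the simple order cone defined by $\pi$. The ambiguity set is
$$\mathcal U_{\rho,\varepsilon}=\Big\{\sum_ip_iQ_i:\ \mathbf p\in\Theta_\pi,\ \ \|\mathbf p-\widehat{\mathbf p}\|_\circ\le\rho,\ \ \sum_ip_i\mathcal W(Q_i,\widehat Q_i)\le\varepsilon\Big\},$$
where $Q_i$ ranges over the distributions on the closure of $\Xi_i$.

**Lemma 3.** *If $\sum_iu_i=0$ and $f\in\mathcal L$, then $|\sum_iu_i\widehat Q_if|\le\|\mathbf u\|_\circ$. Consequently, $\mathcal W(Q,\widehat Q)\le\rho+\varepsilon$ for every $Q\in\mathcal U_{\rho,\varepsilon}$.*

*Proof.* For $d=1$, sum by parts. Each $|\widehat Q_{i+1}f-\widehat Q_if|$ is at most the difference between the means of these two laws, and the differences add up to at most one.

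For $d\ge2$, let $f_B$ be the average of $\widehat Q_if$ over the leaves in $B$. Then $\sum_iu_i\widehat Q_if=\sum_{\ell\ge1}\sum_{B\in\mathcal B_\ell}u(B)(f_B-f_{B^\uparrow})$, and $|f_B-f_{B^\uparrow}|\le\operatorname{diam}B^\uparrow$.

The last claim follows from the identity
$$Qf-\widehat Qf=\sum_i(p_i-\widehat p_i)\widehat Q_if+\sum_ip_i(Q_if-\widehat Q_if).\tag{1}$$
∎

**Remarks.** The set $\mathcal U_{\rho,\varepsilon}$ has the form studied in [9], whose convex reformulations allow any norm and do not rely on the particular nominal vector. The main change is that the ranking now determines the center of the set. Since $\widehat{\mathbf p}\in\Theta_\pi$, the set is never empty, so the infeasibility for small budgets noted in [9] does not arise.

## 3 On convergence rates and out-of-sample guarantees

We first show that the sorted probabilities are almost deterministic. Put $z_j=s_j-p^*_{(j)}$ and $j^*=\min\{j,k+1-j\}$.

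**Lemma 4 (Sorted probabilities).** *For every $j$,*
$$\mathbb Ez_j^2\le\frac{C}{n^2j^*}\Big(1+\frac{m}{1+\log(k/j^*)}\Big).$$
*In particular,*
$$\big\|\|\mathbf z\|_2\big\|_{L^2}\le Cr_1,\qquad \big\|\|\mathbf z\|_{5/3}\big\|_{L^2}\le CN^{-1/2}k^{-2/5},\qquad \big\|\|\mathbf z\|_1\big\|_{L^2}\le CN^{-1/2}.\tag{2}$$

*Proof.* We use two known facts.

- A Gamma$(m)$ variable exceeds $m+\sqrt{2mt}+t$ with probability at most $e^{-t}$, and falls below $m-\sqrt{2mt}$ with probability at most $e^{-t}$ [8, Section 2.4].
- A real variable $Y$ with a log-concave density satisfies $\operatorname{Var}h(Y)\le12\operatorname{Var}(Y)\,\mathbb Eh'(Y)^2$ for smooth $h$ [6].

Let $F$ be the Gamma$(m)$ distribution function and $h(y)=F^{-1}(1/(1+e^{-y}))$. For $y\ge0$, put $x=h(y)$ and $H=-\log(1-F)$. Then $t:=H(x)=\log(1+e^y)\ge\log2+y/2$. The function $H$ is convex because the gamma density is log-concave. If $x_1$ is the lower quartile, convexity and the tail bounds give
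$$H'(x)\ge\frac{t-\log(4/3)}{x-x_1}\ge\frac{ct}{\sqrt{mt}+t}.$$
Moreover, $h'(y)=F(x)/H'(x)\le1/H'(x)$. For $y\le0$, the same argument applies to $-\log F$ and the upper quartile. Hence
$$h'(y)^2\le C\Big(1+\frac{m}{1+|y|}\Big).$$

The $j$-th largest of $k$ independent Gamma$(m)$ variables is $G_{(j)}=h(Y)$. Here $Y$ is distributed as the logarithm of a ratio of independent gamma variables with shapes $k+1-j$ and $j$. Thus $Y$ is log-concave, $\operatorname{Var}Y\le4/j^*$, and $|\mathbb EY|=\sum_{i=j^*}^{k-j^*}1/i\ge\log(k/(2j^*))$. From $1+|\mathbb EY|\le(1+|Y|)(1+|Y-\mathbb EY|)$ we get $\mathbb E(1+|Y|)^{-1}\le3/(1+|\mathbb EY|)$. It follows that
$$\operatorname{Var}G_{(j)}\le\frac C{j^*}\Big(1+\frac m{1+\log(k/j^*)}\Big).$$
We may write $G_{(j)}=Sp^*_{(j)}$, with $S\sim\text{Gamma}(n)$ independent of $\mathbf p^*$. So $\operatorname{Var}G_{(j)}\ge n^2\,\mathbb Ez_j^2$, which proves the first claim.

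Summing over $j$ gives the first bound in (2). For the other two, use $\mathbb Ez_j^2\le C/(knj^*)$ and Minkowski's inequality $\|\|\mathbf z\|_q\|_{L^2}\le(\sum_j\|z_j\|_{L^2}^q)^{1/q}$, valid for $1\le q\le2$. ∎

**Theorem 1 (Error in the partition probabilities).** *For every $d\ge1$ and $Q^*\in\mathcal M$, we have $\big\|\|\widehat{\mathbf p}-\mathbf p^*\|_\circ\big\|_{L^2}\le Cr_d$.*

*Proof.* Put $\mathbf u=\widehat{\mathbf p}-\mathbf p^*$, so that $u_i=z_{\pi(i)}$ and $\sum_jz_j=0$. By exchangeability, $\pi$ is uniform and independent of $\mathbf z$. For any fixed set $A$ of $t$ indices,
$$\mathbb E\Big[\Big(\sum_{i\in A}u_i\Big)^2\,\Big|\,\mathbf z\Big]=\frac{t(k-t)}{k(k-1)}\|\mathbf z\|_2^2.\tag{3}$$

*Case $d=1$.* Let $S_j=u_1+\dots+u_j$. Given $\mathbf z$, the sequence $S_j/(k-j)$ is a martingale. Doob's inequality and (3) give $\mathbb E[\max_{j\le k/2}S_j^2\mid\mathbf z]\le8\|\mathbf z\|_2^2$. The indices $j\ge k/2$ are symmetric, and (2) applies.

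*Case $d\ge3$.* Identify the boxes of level $\ell$ with their sets of leaf indices, which are not random. Consider the linear map that sends a vector $\mathbf x$, with mean $\bar x$, to the random vector $(\sum_{i\in B}(x_{\pi(i)}-\bar x))_{B\in\mathcal B_\ell}$. Its norm from $\ell_1$ to $L^2(\ell_1)$ is at most 2. By (3), its norm from $\ell_2$ to $L^2(\ell_2)$ is at most 1. By the Riesz–Thorin theorem for mixed norms [4], its norm from $\ell_{5/3}$ to $L^2(\ell_{5/3})$ is at most 2.

Hölder's inequality and Lemma 2 give, for every sample,
$$\|\mathbf u\|_\circ\le32\sum_{\ell=1}^L2^{\ell(2/5-1/d)}\,\|(u(B))_{B\in\mathcal B_\ell}\|_{5/3}.$$
The right-hand side does not involve the shapes of the boxes, so their dependence on $\mathbf p^*$ is harmless. Since $2/5-1/d\ge1/15$, its $L^2$ norm is at most $Ck^{2/5-1/d}\|\|\mathbf z\|_{5/3}\|_{L^2}\le Cr_d$.

*Case $d=2$.* By the Cauchy–Schwarz inequality, Lemma 2 and (3), each of the $L$ levels contributes at most $CLr_1$. Finally, $r_1\le C\sqrt{\log k/(kN)}$ because $k\le N$. ∎

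**Theorem 2 (Error in the expected costs).** *Let $Q^*\in\mathcal M$.*

*(i) If $d=1$, then $\|\sum_ip_i^*\mathcal W(Q_i^*,\widehat Q_i)\|_{L^2}\le2/\sqrt{kN}$ and $\|\mathcal W(\widehat Q,Q^*)\|_{L^2}\le Cr_1$.*

*(ii) If $d\ge2$ and $f_1,\dots,f_M\in\mathcal L$, then $\|\max_j|\widehat Qf_j-Q^*f_j|\|_{L^2}\le Cr_d\sqrt{\log2M}$.*

*Proof.* Apply (1) to $Q^*$. Lemma 3 and Theorem 1 bound its first sum uniformly over $\mathcal L$, so only the second sum remains.

(i) Let $i(t)$ index the region containing $t$, and let $F_i,\widehat F_i$ be the distribution functions of $Q_i^*,\widehat Q_i$. Then
$$\sum_ip_i^*\mathcal W(Q_i^*,\widehat Q_i)=\int_0^1p^*_{i(t)}\,|F_{i(t)}(t)-\widehat F_{i(t)}(t)|\,dt .$$
By Lemma 1, the integrand has $L^2$ norm at most $\|p^*_{i(t)}\|_{L^2}/(2\sqrt{m-1})$. On either side of $t$, the region extends at most to the $m$-th observation. Its probability on each side is therefore stochastically dominated by a Beta$(m,n-m)$ variable, whose second moment is at most $2/k^2$. Thus $\|p^*_{i(t)}\|_{L^2}\le2\sqrt2/k$, and Minkowski's inequality gives the claim.

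(ii) Put $\Sigma^2=\sum_i(p_i^*\operatorname{diam}\Xi_i)^2/(m-1)$. Given the tree, the second sum in (1) is a sum of independent centered terms whose squared ranges add up to at most $\Sigma^2$. By Hoeffding's inequality, the maximum of its square over $M$ functions has conditional mean at most $C\Sigma^2\log2M$.

The Dirichlet law gives $\mathbb E(p_i^*)^q\le q!\,k^{-q}$ for positive integers $q$. For $d\ge3$, Hölder's inequality and Lemma 2 yield
$$\mathbb E\Sigma^2\le\frac Cm\,k^{4/5-2/d}\Big(\mathbb E\sum_i(p_i^*)^{10}\Big)^{1/5}\le Cr_d^2 .$$
For $d=2$, taking $q=2L$ gives $\mathbb E\max_i(p_i^*)^2\le CL^2/k^2$. Hence $\mathbb E\Sigma^2\le CL^4/(kN)\le Cr_2^2$. ∎

Now consider the stochastic program $J^*=\inf_{\mathbf x\in X}Q^*f(\mathbf x,\cdot)$, where $f(\mathbf x,\cdot)\in\mathcal L$ for all $\mathbf x$. For simplicity, we assume that the minima below are attained.

**Corollary 1 (Finite sample guarantee).** *Let $\beta\in(0,1)$.*

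*(i) If $d=1$, let $\kappa=Cr_1/\sqrt\beta$ and $\rho=\varepsilon=\kappa/2$. Let $\widehat{\mathbf x}$ and $\widehat J$ be the solution and the value of $\min_{\mathbf x}\sup_{Q\in\mathcal U_{\rho,\varepsilon}}Qf(\mathbf x,\cdot)$.*

*(ii) If $d\ge2$, suppose that the family $\{f(\mathbf x,\cdot)\}$ contains a uniform $\eta$-net of size $M$, and let $\kappa=(2\eta+Cr_d\sqrt{\log2M})/\sqrt\beta$. Let $\widehat{\mathbf x}$ minimize $\widehat Qf(\mathbf x,\cdot)$, and let $\widehat J$ be this minimum plus $\kappa$.*

*In both cases, with probability at least $1-\beta$,*
$$Q^*f(\widehat{\mathbf x},\cdot)\le\widehat J\le J^*+2\kappa .$$

*Proof.* In case (i), Theorems 1 and 2 and Markov's inequality give $Q^*\in\mathcal U_{\rho,\varepsilon}$ with probability at least $1-\beta$. This set has Wasserstein diameter at most $2\kappa$ by Lemma 3. In case (ii), Theorem 2 gives $\sup_{\mathbf x}|\widehat Qf(\mathbf x,\cdot)-Q^*f(\mathbf x,\cdot)|\le\kappa$ with the same probability. ∎

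**Remarks.**

1. If the 1-norm is used for the probability vectors, as in the experiments of [9], then (2) shows that $\rho=C/\sqrt{\beta N}$ suffices for every $k$. Around the equal weights $1/k$, the error is of order $\sqrt{k/N}$.
2. The expert need not be exact. Suppose that the numbers $p_i^*+\zeta_i$ are ranked, where the pairs $(p_i^*,\zeta_i)$ are exchangeable and ties are broken at random. The resulting vector $\widehat{\mathbf p}'$ is a rearrangement of the scores that is closest to $\mathbf p^*+\boldsymbol\zeta$ in every $\ell_q$ norm. Therefore
$$\|\widehat{\mathbf p}'-\mathbf p^*\|_q\le\|\mathbf z\|_q+2\|\boldsymbol\zeta\|_q .$$
The error is still exchangeable and sums to zero. If $\mathbb E\zeta_i^2\le1/(k^2N)$, it also satisfies (2). Theorems 1 and 2 then persist, and so does Corollary 1 once the cone constraint is dropped. This accuracy is demanding for a human expert. It is met by a data holder who has $kN$ further observations and releases only the order of their counts.

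## 4 On the optimality of the rates

### 4.1 Exact probabilities

**Theorem 3 (Lower bound with exact probabilities).** *If $k\le N$, then $\mathcal R_d(N,k)\ge cN^{-1/2}k^{-1/d}$. This remains true if the regions are arbitrary Borel sets and the expert reveals $\mathbf p^*$ itself.*

*Proof.* Let $M=2k$ and $h=1/\lceil M^{1/d}\rceil\ge k^{-1/d}/4$. Choose $M$ cubes of the grid with mesh $h$, and let $U_j$ be uniform on the cube of side $h/2$ concentric with the $j$-th of them. For $\boldsymbol\sigma\in\{-1,1\}^M$, define $f_{\boldsymbol\sigma}\in\mathcal L$ on the $j$-th cube as $\sigma_j$ times the distance to its boundary, capped at $h/4$. Set $f_{\boldsymbol\sigma}=0$ elsewhere. If $Q^*=\sum_j\theta_jU_j$, then $Q^*f_{\boldsymbol\sigma}=h\langle\boldsymbol\sigma,\boldsymbol\theta\rangle/4$.

Give $\boldsymbol\theta$ the Dirichlet prior with all parameters equal to $3+N/M$. Condition on the sample and the seed. The posterior density $g$ is Dirichlet with parameters $\alpha_j\ge3+N/M$, whose sum is $A=3M+2N$. The vector $\mathbf p^*$ is now a linear function of $\boldsymbol\theta$. Its kernel has dimension at least $k$ and consists of vectors with zero sum.

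Let $\mathbf v$ be a unit vector in this kernel, and let $\phi$ be a bounded function. Both $g$ and its gradient vanish on the boundary of the simplex. Integration by parts along $\mathbf v$ gives
$$\mathbb E\big[(\langle\mathbf v,\boldsymbol\theta\rangle-\phi(\mathbf p^*))\,\partial_{\mathbf v}\log g\big]=-1,\qquad \mathbb E(\partial_{\mathbf v}\log g)^2=\sum_jv_j^2\frac{(A-1)(A-2)}{\alpha_j-2}\le9M(M+N).$$
By the Cauchy–Schwarz inequality, $\mathbb E\operatorname{Var}(\langle\mathbf v,\boldsymbol\theta\rangle\mid\mathbf p^*)\ge1/(9M(M+N))$.

Sum over an orthonormal basis of the kernel. The covariance of $\boldsymbol\theta$ given all the information then has expected trace at least $1/(54N)$. This trace is the average over $\boldsymbol\sigma$ of the conditional variance of $\langle\boldsymbol\sigma,\boldsymbol\theta\rangle$. Some $f_{\boldsymbol\sigma}$ therefore has Bayes mean squared error at least $ch^2/N$. ∎

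### 4.2 The univariate case

For $d=1$ we must quantify what a ranking conceals. The difficulty is that a procedure may use regions of unequal sizes, so that some serve as yardsticks for others. The next lemma covers all such choices.

**Lemma 5 (Variance left by a ranking).** *Let $G_1,G_2,\dots$ be at most $k$ independent gamma variables with positive integer shapes $n_i$, where $\sum_in_i=n\ge2$. If $1/8\le|a_i|\le1$, then*
$$\mathcal E:=\mathbb E\operatorname{Var}\Big(\sum_ia_iG_i\ \Big|\ \text{ranking of the }G_i\Big)\ge c\Big(\frac nk\log\log8k+\log n\Big).$$

*Proof.* There are at most $n$ variables, and $k^{-1}\log\log8k$ decreases in $k$. We may thus assume that $\bar m:=n/k\ge1$. Let $g_i$ be the density of $G_i$, and put $\lambda=\sum_ig_i$ and $\psi=\log\lambda$. Then $\int\lambda\le k$ and $\int x\lambda=n$. Since $e^x\lambda(x)$ is a polynomial with nonnegative coefficients, $x(1+\psi'(x))$ is nonnegative and nondecreasing.

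*Step 1: A peak of $\lambda$.* Let $b$ be the first $x\ge\bar m/4$ with $\psi'(x)\ge-3/x$, or $\infty$ if there is none. On $[\bar m/4,b)$ the function $x^3\lambda(x)$ decreases. The mean of $x$ under $\lambda$ on this interval is therefore at most its mean under the density proportional to $x^{-3}$ on $[\bar m/4,\infty)$, which is $\bar m/2$. Hence $\int_0^bx\lambda\le n/2$, so
$$b<\infty,\qquad\int_b^\infty x\lambda\ge n/2.\tag{4}$$
Let $x_0$ maximize $\sqrt x\,\lambda(x)$ on $[b,\infty)$, and set $K=\max\{1,\sqrt{x_0}\,\lambda(x_0)\}$. Whether or not $x_0=b$, we have $\psi'(x_0)\ge-3/x_0$. Thus, for $x\ge x_0$,
$$\psi(x)\le\psi(x_0),\qquad\psi'(x)\ge-\min\Big\{1,\frac{x-x_0+3}{x_0}\Big\}.\tag{5}$$

*Step 2: Additivity.* Take any countable family of disjoint intervals. Let $\mathcal G$ record the ranking, the interval in which each variable lies, and the values of the variables that lie in none. Once the last two items are given, the ranking only adds the order within each interval. The sums $T_I=\sum_ia_iG_i\mathbf 1\{G_i\in I\}$ are therefore independent given $\mathcal G$, and
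$$\mathcal E\ge\sum_I\mathbb E\operatorname{Var}(T_I\mid\mathcal G).\tag{6}$$

*Step 3: $\mathcal E\ge cn/K^2$.* Tile $[b,\infty)$ by consecutive intervals $I=[y,y+\sqrt y/(2K))$. Each has $\int_I\lambda\le1/2$, and $I\subseteq[y,2y]$ because $y\ge1/4$. Given $G_i\in I$, no other variable lies in $I$ with probability at least $1/2$. In that event, $\operatorname{Var}(T_I\mid\mathcal G)=a_i^2\operatorname{Var}(G_i\mid G_i\in I)$.

Let $A_i=\{x:(x-n_i+1)^2\le9x\}$. If $I$ meets $A_i$, then $|g_i'/g_i|=|x-n_i+1|/x\le5/\sqrt y$ on $I$. So $g_i$ varies by a bounded factor there, and $\operatorname{Var}(G_i\mid G_i\in I)\ge cy/K^2$. By (6),
$$\mathcal E\ge cK^{-2}\sum_i\mathbb E\big[G_i\mathbf 1\{G_i\ge b,\ G_i\in A_i\}\big].$$
Moreover, $\mathbb E[G_i\mathbf 1\{G_i\notin A_i\}]\le\mathbb E(G_i-n_i+1)^2/9\le2n_i/9$. With (4), the last sum is at least $n/4$.

*Step 4: Crowded intervals.* Suppose that an interval $I=[y,y+w)$ of the family satisfies $y\ge1/4$, $w\le\sqrt y$ and $\mu:=\int_I\lambda\ge1$, and that $\psi$ oscillates by at most 21 on $I$. We claim that
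$$\mathbb E\operatorname{Var}(T_I\mid\mathcal G)\ge cw^2.\tag{7}$$

For $\delta\in(0,1/2]$, put $v(x)=\delta\mu^{-1/2}\operatorname{dist}(x,I^c)$ and $\Phi(x)=x+v(x)$. The map $\Phi$ is increasing, preserves $I$, and fixes all other points. Applying it to every $G_i$ leaves the information in $\mathcal G$ unchanged and adds $Z=\sum_ia_iv(G_i)$ to $T_I$.

Stirling's formula gives $g_i(x)\le0.6/\sqrt x$, so $\mathbb P(G_i\in I)\le0.6$ and $\operatorname{Var}v(G_i)\ge0.4\,\mathbb Ev(G_i)^2$. Hence $\operatorname{Var}Z\ge c\int v^2\lambda\ge c\delta^2w^2$. The summands of $Z$ are independent and bounded by $\delta w$. For an independent copy $Z'$, it follows that $\mathbb E(Z-Z')^4\le C(\operatorname{Var}Z)^2$. The Paley–Zygmund inequality now gives
$$\mathbb P(|Z|\ge c_1\delta w)\ge c_1,$$
where $c_1\in(0,1)$ is absolute and, in particular, independent of $\delta$.

On the other hand, $\Phi$ barely changes the law of the variables. The Kullback–Leibler divergence of the new law from the old one is
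$$\sum_i\mathbb E\log\frac{g_i(G_i)}{g_i(\Phi(G_i))\,\Phi'(G_i)}\le\int v'^2\lambda+\frac12\int\frac{v^2}{x^2}\sum_i(n_i-1)g_i .$$
Here we used $\log(1+t)\ge t-t^2/2$ for $t=v/x\ge0$, and $\log(1+t)\ge t-t^2$ for $t=v'\in[-1/2,1/2]$. The linear terms cancel because $\int(vg_i)'=0$. Now $\sum_i(n_i-1)g_i=x(\lambda+\lambda')$. After an integration by parts, the bound becomes
$$\int\Big(v'^2+\frac{v^2}{2x}+\frac{v^2}{2x^2}-\frac{vv'}x\Big)\lambda\le3\delta^2,$$
since $|v'|$, $2v/\sqrt x$ and $v/x$ are all at most $\delta\mu^{-1/2}$. By Pinsker's inequality, the two laws are within $2\delta$ in total variation.

When $|Z|\ge c_1\delta w$, the error $|T_I-\mathbb E[T_I\mid\mathcal G]|$ is at least $c_1\delta w/2$ either before or after $\Phi$ is applied. Therefore
$$2\,\mathbb P\big(|T_I-\mathbb E[T_I\mid\mathcal G]|\ge c_1\delta w/2\big)+2\delta\ge c_1 .$$
Taking $\delta=c_1/4$ proves (7).

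*Step 5: If $K\ge K_0:=e^{32}$, then $\mathcal E\ge c(\bar m\log\log K+\log K)$.* Let $\sigma=\sqrt{x_0}\ge1/2$ and $j_0=\lfloor(\log K)/8\rfloor$. Consider the intervals
$$I_j=\big[x_0+\sigma\sqrt{j-1},\ x_0+\sigma\sqrt j\,\big),\qquad1\le j\le j_0,$$
whose lengths lie between $\sigma/(2\sqrt j)$ and $\sigma/\sqrt j$. By (5), the negative variation of $\psi$ on each is at most 7. Hence $\int_{I_j}\lambda\ge Ke^{-7j}/(2\sqrt j)\ge1$.

Also by (5), the positive variation of $\psi$ on $I_1\cup\dots\cup I_j$ is at most $7j$. For every $j$, at least half of the first $j$ intervals thus have positive variation at most 14, and hence oscillation at most 21. The $s$-th such interval has index at most $2s$. From (6) and (7),
$$\mathcal E\ge c\sigma^2\sum_{s\le j_0/2}\frac1s\ge c\,x_0\log\log K\ge c\,\bar m\log\log K .$$

If $x_0\ge\log K$, this also gives $\mathcal E\ge c\log K$. Otherwise, use instead the intervals $[x_0+(j-1)/2,\ x_0+j/2)$ for $j\le j_0$. The negative variation of $\psi$ on each is at most $1/2$, so each has $\lambda$-mass at least $Ke^{-j_0/2}/(2\sqrt{\log K})\ge1$. As before, (7) applies to at least half of them, and $\mathcal E\ge c\log K$.

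*Step 6: Conclusion.* The bound $\mathcal E\ge c\bar m\log\log8k$ follows from Step 3 if $K\le K_0k^{1/4}$, and from Step 5 otherwise. The bound $\mathcal E\ge c\log n$ follows in the same way with the threshold $K_0n^{1/4}$. ∎

A procedure may also cut between observations and exploit their numerical values. The following lemma yields a prior under which neither helps. We recall its proof for completeness.

**Lemma 6 ([12]).** *For every $M$ and $\eta>0$, there is a bounded random sequence of positive integers $h_1<\dots<h_M$ such that any two subsequences with fixed index sets of equal size have laws within $\eta$ in total variation.*

*Proof.* It suffices to compare subsequences obtained by deleting one term, since any two index sets of equal size are connected by at most $M^2$ moves of one index to an adjacent position.

We use induction on $M$, the case $M=1$ being trivial. Take such a sequence $t_1<\dots<t_{M-1}$ and a large integer $B$. Given this sequence, let the increments $h_{i+1}-h_i$ be independent and uniform on $\{1,\dots,B^{t_i}\}$. Let $h_1$ be independent and uniform on a much longer range.

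Deleting an interior $h_i$ merges two increments, and their sum is within $1/B$ in total variation of the second one alone. The result is thus close in law to the same construction with $t_{i-1}$ deleted. Similarly, deleting $h_1$ or $h_M$ corresponds to deleting $t_1$ or $t_{M-1}$. The induction hypothesis makes all these laws arbitrarily close. ∎

**Theorem 4 (Univariate lower bound).** *Let $d=1$. For all $N\ge3$ and $k\ge2$, including $k>N$, every procedure satisfies $\sup_{Q^*\in\mathcal M}\|\widehat J(f_0)-Q^*f_0\|_{L^2}\ge cr_1$.*

*Proof.* We may assume that $\widehat J(f_0)\in[0,1/3]$, that the procedure sees the sorted sample, and that it selects $k-1$ cut points. In this proof $n=N+2$. We keep $N$ and $k$ fixed and let an auxiliary integer $M$ tend to infinity.

*Step 1: The prior.* Fix disjoint nondegenerate closed intervals $A_1<A_2<\cdots$ in $[0,1/3]$. Take $\mathbf h$ from Lemma 6 with $\eta=1/M$, and independent uniform variables $V_0,\dots,V_N$ on $(0,1)$. Define the $j$-th *component* as $A_{h_j}$ if $j\le\lceil MV_0\rceil$, and as $A_{h_j}+2/3$ otherwise.

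Let $Q^*$ be the equal mixture of the uniform laws on the $M$ components, and draw observation $i$ from component $\lceil MV_i\rceil$. Given $Q^*$, the observations are an independent sample from it. Also, $|3Q^*f_0-V_0|\le1/M$.

Let $\Delta_1,\dots,\Delta_n$ be the spacings of $V_0,\dots,V_N$, and let $q$ be the increasing rank of $V_0$. Then $q$ is uniform on $\{1,\dots,n-1\}$ and independent of $\boldsymbol\Delta$, and $V_0=\Delta_1+\dots+\Delta_q$.

With probability tending to one, all spacings exceed $5/M$. The sampled components and the empty middle third then separate the remaining components into $n$ *runs*. The $a$-th run contains at least two components and has probability within $2/M$ of $\Delta_a$.

*Step 2: Cuts do not split runs.* Condition on such values of $V_0,\dots,V_N$. Let $A^-$ and $A^+$ be the first and last components of a run, and let $y$ be one of the cuts. By Lemma 6, applied to subsequences of length $N+1$, the laws of $(y,A^-)$ and $(y,A^+)$ are within $1/M$. Hence
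$$\mathbb P(\min A^-\le y<\min A^+)\le1/M,\qquad\mathbb P(\max A^-<y\le\max A^+)\le1/M.$$
These two ranges cover the convex hull of the run. Thus, except with probability $2kn/M$, every run lies in a single region.

*Step 3: Reduction to spacings.* Let $W$ consist of $q$, the sorted sample, the seed, and the first component of each run. Given the $V_i$, it is generated from a subsequence of $\mathbf h$ of length $N+n$ by a rule that depends only on $q$. By Lemma 6, the law of $(W,\boldsymbol\Delta)$ is within $o(1)$ in total variation of a law under which $W$ and $\boldsymbol\Delta$ are independent.

When no run is split, $W$ determines how the regions group the runs into at most $k$ consecutive blocks. A region containing a block has probability within $3n/M$ of the corresponding sum of spacings. A region containing no run has probability at most $N/M$, and this probability is determined by $W$, because each observation identifies its component. With probability tending to one, the expert's answer is therefore a function of $W$ and of the ranking of the block sums of $\boldsymbol\Delta$.

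The loss is bounded, so letting $M\to\infty$ gives
$$9\sup_{Q^*}\|\widehat J(f_0)-Q^*f_0\|_{L^2}^2\ge\frac1{n-1}\sum_{q=1}^{n-1}\min\ \mathbb E\operatorname{Var}(\Delta_1+\dots+\Delta_q\mid\pi).\tag{8}$$
The minimum is over the groupings into at most $k$ consecutive blocks, and $\pi$ is the ranking of the block sums.

*Step 4: Application of Lemma 5.* Fix a grouping and an index $q$ with $\theta:=q/n\in[1/4,3/4]$. Such indices make up at least a third of the terms in (8). Put $V=\Delta_1+\dots+\Delta_q$. Write $\Delta_a=E_a/S$, where the $E_a$ are independent standard exponentials with sum $S$. Let $G_i$ be their block sums and $n_i$ the block sizes. Then
$$T:=S(V-\theta)=\sum_i(B_i-\theta)G_i,$$
where $B_i$ is the share of $G_i$ contributed by the indices $a\le q$.

All the $B_i$ equal 0 or 1, except possibly one, $B_{i_0}$, which has a beta law and is independent of the $G_i$. With $a_i=\mathbb EB_i-\theta$,
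$$\mathbb E\operatorname{Var}(T\mid\pi)=\mathbb E\operatorname{Var}\Big(\sum_ia_iG_i\,\Big|\,\pi\Big)+\nu,\qquad\nu=n_{i_0}\,\mathbb EB_{i_0}\,(1-\mathbb EB_{i_0}),$$
where $\nu=0$ if there is no exceptional block. Lemma 5 applies directly unless $|a_{i_0}|<1/8$. In that case $\nu\ge n_{i_0}/10$, and replacing $a_{i_0}$ by $1/8$ changes the sum by a variable of variance at most $n_{i_0}/16\le\nu$. In either case, $\mathbb E\operatorname{Var}(T\mid\pi)$ is at least half the bound of Lemma 5.

Finally, let $\phi=\mathbb E[V\mid\pi]$. Since $S$ is independent of $\boldsymbol\Delta$,
$$\mathbb E\operatorname{Var}(T\mid\pi)\le\mathbb E\big(T-n(\phi-\theta)\big)^2=n(n+1)\,\mathbb E(V-\phi)^2+n\operatorname{Var}\phi .$$
Here $n\operatorname{Var}\phi\le n\operatorname{Var}V\le1/4$. For $n$ larger than an absolute constant, it follows that $\mathbb E(V-\phi)^2\ge cr_1^2$. For smaller $n$ there are finitely many cases, and $\mathbb E(V-\phi)^2>0$ in each, because $V$ is atomless and $\phi$ takes finitely many values. Substitution in (8) completes the proof. ∎

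Applying Theorem 2 to $\widehat J(f)=\widehat Qf$ and combining it with Theorems 3 and 4, we obtain the answer to our question.

**Corollary 2 (Minimax value of a ranking).** *For all $k\ge2$, we have $\mathcal R_1(N,k)\asymp r_1$. For $2\le k\le N$,*
$$\frac{c}{\sqrt{kN}}\le\mathcal R_2(N,k)\le\frac{C(\log k)^{5/2}}{\sqrt{kN}},\qquad\mathcal R_d(N,k)\asymp N^{-1/2}k^{-1/d}\quad(d\ge3).$$

**Remarks.** For $d=1$, the same theorems show that $r_1$ is also the minimax root-mean-square error for estimating $Q^*$ in the Wasserstein metric. It stops improving, at $\sqrt{\log N}/N$, once $k$ reaches the order $N\log\log N/\log N$.

## 5 Examples

### 5.1 Newsvendor problems

The cost $h(x-\xi)^++b(\xi-x)^+$ is $\max\{h,b\}$-Lipschitz in the demand. Ask the expert to rank the intervals cut off by every second observation. At any fixed confidence level, Corollary 1 gives a valid certificate that exceeds the optimal cost by $O(\sqrt{\log N}/N)$. The budgets prescribed in [9] are of order at least $N^{-1/2}$. The multi-item cost is a sum of univariate costs, so one ranking per item gives the same rate for any fixed number of items, whatever the dependence among the demands.

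A few regions already help. For fixed $k$ and $m\to\infty$, the vector $\sqrt{kn}\,(p_i^*-1/k)_i$ converges in law, with its moments, to $(Z_i-\bar Z)_i$, where the $Z_i$ are independent standard normals. The mean squared error of $\widehat{\mathbf p}$, relative to that of equal weights, therefore tends to
$$1-\frac1{k-1}\sum_j(\mathbb EZ_{(j)})^2 .$$
This is about $0.36$, $0.23$ and $0.14$ for $k=2$, $4$ and $8$. With four regions, the number used in [9], the ranking removes about three quarters of the squared error in the partition probabilities.

### 5.2 A firm competing à la Cournot

Here $f(x,\xi)=x^2-x\xi$ with $x\in[0,1]$. Let $\widehat x$ minimize the expected cost under $\widehat Q$, let $x^*$ be the true optimizer, and let $\delta$ be the difference between the means of $\widehat Q$ and $Q^*$. By strong convexity, the excess cost of $\widehat x$ is at most
$$\delta(\widehat x-x^*)-(\widehat x-x^*)^2\le\delta^2/4 .$$
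Its expectation is thus $O(r_1^2)$, which is $O(\log N/N^2)$ when $k\asymp N$. For an interior optimum, the sample average approximation has an expected excess cost of order $1/N$.

## 6 Conclusions

The value of an order among probabilities depends on when the regions are chosen. For a partition fixed in advance, it cannot improve the worst-case rate $N^{-1/2}$. For a median tree grown from the sample, it multiplies the effective sample size by almost $k$ in dimension one and by $k^{2/d}$ in dimension $d\ge3$, and these gains are optimal up to constants. The exact logarithmic factor for $d=2$ remains open, as does the regime $k>N$ for $d\ge2$. We have not optimized the constants or tested the method numerically.
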